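# Quadratic Convergence of the Simple Triangle Algorithm, with a Sharp Constant for the Maximum Error Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Simple Triangle Algorithm encloses a convex function between its chords and their extensions, so its bounds need no derivatives. Kostrzewska and Socha bounded its number of steps by about $L\Delta/\epsilon$, where $L$ is the length of the domain, $\Delta$ is the difference of two finite slope bounds and $\epsilon$ is the accuracy. We prove quadratic convergence under both of their partition rules, without any smoothness assumption. With the maximum error rule and the vertical error measure, at most $\sqrt{2L\Delta/\epsilon}$ steps are made. The factor $\sqrt2$ is best possible when the initial points and the tie-breaking are arbitrary. For any order of subdivision the factor is at most 2 with this rule, and at most 3 with the chord rule, up to an additive term for the initial points. Equidistant initial points adapted to $\epsilon$ lower $\sqrt2$ to $4/3$. For a fixed decreasing frontier of length $\ell$, even one with a vertical tangent, Hausdorff accuracy $\epsilon$ is reached in at most $(1+o(1))\sqrt{\pi\ell/\epsilon}$ steps.

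**Keywords:** Bicriteria Network Cost Flow Problem; Sandwich Algorithms; Efficient Frontier; Derivative Free Methods; Convergence Rate

## 1. Introduction

The efficient frontier of a convex bicriteria flow problem is a convex curve, and each of its points costs one scalar optimization problem. Sandwich methods compute a few points and enclose the curve between two polygonal lines (see e.g. [1,2]). Their cost is naturally compared with

$$T=\sqrt{L\Delta/\epsilon},$$

where $L$ is the length of the domain, $\Delta$ is the range of slopes and $\epsilon$ is the accuracy.

If each evaluation also gives a tangent, the bisection rules need about $\sqrt{9/8}\,T$ evaluations (Burkard, Hamacher and Rote [3]). The chord rule and the maximum error rule then need about $T$ (Rote [4]). Yang and Goh [5] replaced derivatives by weighted sum problems, whose solutions still provide supporting lines. Daskalakis *et al.* [6] compared the chord rule with the best approximation of each instance.

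Less is known about bounds built from function values alone. The order $\epsilon^{-1/2}$ is attainable by suitable methods. Optimal order sequential recovery goes back to Sonnevend [7], and one may also imitate each tangent in Rote's algorithm by two nearby values, at a cost of about $2T$. Noisy values are treated in [8]. Siem *et al.* [9] studied the lower bound formed by extended chords. They proved quadratic convergence of their algorithms under conditions on the derivatives, and linear convergence under other conditions.

Kostrzewska and Socha [1] combined this lower bound with the maximum error rule and the chord rule in the Simple Triangle Algorithm (STA). Their Theorem 2 bounds its number of steps by $\max\{\lceil T^2\rceil-4,0\}$. They proved quadratic convergence only for methods that use supporting lines. For their Trapezium Algorithm (TA), the bound is $\max\{2\lceil T\rceil-1,3\}$.

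In this paper we show that STA itself converges quadratically for every convex function with finite slope bounds. With the maximum error rule and the vertical error measure it makes at most $\sqrt2\,T$ steps. The factor is sharp over all initial sets and tie-breaking choices. With suitable initial points, $(4T+1)/3$ interior evaluations suffice in total. To our knowledge, this is the smallest leading constant proved for vertical error and function values alone. We also treat the chord rule, arbitrary orders of subdivision and frontiers with a vertical tangent.

As in [3,4], the proofs add square roots of products of lengths and slope differences. The new difficulty is that a slope difference is shared by two intervals, and work in one of them can destroy it before it is charged to the other. Lemma 2 controls this loss.

Section 2 states the problem and Section 3 recalls the method. Section 4 gives the convergence results, Section 5 the extremal examples and Section 6 the conclusions. The longer proofs are collected in the Appendix.

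## 2. Problem Statement

Let $X$ be the polytope of feasible flows in a network. Consider

$$\min\,[f_1(v),f_2(v)]^T\quad\text{s.t. } v\in X,$$

where $f_1$ is linear and $f_2$ is continuous and convex. Let $a<b$ be the values of $f_1$ at the two lexicographical minima. The efficient frontier is the graph of the continuous, convex, decreasing function

$$g(t)=\min\{f_2(v): v\in X,\ f_1(v)=t\},\qquad t\in[a,b].$$

From now on $g$ is any continuous convex function on $[a,b]$. Except in Theorem 5, we are given finite numbers

$$\sigma_a\le g^+(a),\qquad \sigma_b\ge g^-(b),$$

where $g^+$ and $g^-$ are the one-sided derivatives. We put $L=b-a$, $\Delta=\sigma_b-\sigma_a$ and $T=\sqrt{L\Delta/\epsilon}$. For a frontier one may take $\sigma_b=0$. Corollary 2 shows how the three-point start of [1] supplies the left slope bound.

## 3. The Sandwich Method

### 3.1. Initial Set of Points

The method starts with the values of $g$ at the points of an arbitrary partition of $[a,b]$ into $r\ge1$ intervals. Each step evaluates $g$ at one more point and so *splits* an interval into two *children*.

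### 3.2. Upper Bound

Let $a=x_0<\dots<x_n=b$ be the current partition. The upper bound $u$ is the piecewise linear interpolant of $g$ at these points. We write $|I|$ for the length of an interval $I$ and $s(I)$ for the slope of the chord over it.

### 3.3. Lower Bound

Put $s_i=s([x_{i-1},x_i])$, $s_0=\sigma_a$ and $s_{n+1}=\sigma_b$. The *jump* at $x_i$ is

$$d(x_i)=s_{i+1}-s_i\ge0 .$$

The jumps sum to $\Delta$. On an interval $[x,y]$ of the partition, the lower bound $l$ is the larger of the two extended neighbouring chords. At $a$ and $b$, the missing chord is replaced by a line of slope $\sigma_a$ or $\sigma_b$. Thus

$$u(t)-l(t)=\min\{d(x)(t-x),\ d(y)(y-t)\}.$$

**Remark 1**

The left child of $I$ has slope at most $s(I)$, and the right child has slope at least $s(I)$. Hence a split never increases an existing jump, never raises $u$ and never lowers $l$.

### 3.4. Error Analysis

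The maximum of $u-l$ on $I=[x,y]$ is

$$e(I)=|I|\,\frac{d(x)d(y)}{d(x)+d(y)},\tag{1}$$

with $e(I)=0$ if a jump vanishes. We call it the *error* of $I$. Clearly

$$e(I)\le |I|\min\{d(x),d(y)\},\qquad e(I)\le\tfrac14|I|\,(d(x)+d(y)).\tag{2}$$

The three measures used in [1] are the *Maximum error* $\delta^M=e(I)$, the *Uncertainty area* $\delta^U=|I|e(I)/2$, and the *Hausdorff distance* $\delta^H$ between the graphs of $u$ and $l$ over $I$.

Always $\delta^H\le e(I)$. If $\sigma_b\le0$, the triangle between the two graphs has no obtuse angle at the chord. Then $\delta^H$ is its height:

$$\delta^H=e(I)\,w(s(I)),\qquad w(s)=(1+s^2)^{-1/2}.\tag{3}$$

An interval $I=[x,y]$ with $e(I)>0$ is split at a point $z\in(x,y)$ given by one of two rules.

The *maximum error rule* takes the point where $u-l$ is largest, that is,

$$(z-x)\,d(x)=(y-z)\,d(y)=e(I).\tag{4}$$

The *chord rule* takes a minimizer of $g(t)-s(I)t$. If $g$ is linear on $I$, any interior point of $I$ is taken.

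### 3.5. The Simple Triangle Algorithm

**Input:** An accuracy $\epsilon>0$, an initial partition, a measure $\delta$ and a partition rule.

**Step 1.** Stop if $\delta\le\epsilon$ on every interval.

**Step 2.** Split an interval on which $\delta$ is largest, breaking ties arbitrarily. Update $u$ and $l$, and return to Step 1.

A finite sequence of splits is an *$\epsilon$-run* if every interval has error greater than $\epsilon$ at the moment when it is split. The run is *greedy* if each split interval has the largest error at that moment.

STA produces greedy $\epsilon$-runs with $\delta^M$, $\epsilon$-runs with $\delta^H$, and $(2\epsilon/L)$-runs with $\delta^U$. A bound on the length of all such runs therefore also proves termination.

## 4. Convergence of the Algorithm

We first describe one step of the maximum error rule.

**Lemma 1**

*Let $I=[x,y]$ have error $e>0$ and jumps $\alpha=d(x)$, $\beta=d(y)$. Split it at the point $z$ given by (4), and write $g(z)=u(z)-\theta e$ with $0\le\theta\le1$. The new jumps at $x,z,y$ are*

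$$(1-\theta)\alpha,\qquad \theta(\alpha+\beta),\qquad (1-\theta)\beta,$$

*and the other jumps do not change. Each child has error at most $(1-\theta)e$.*

**Proof.** By (4), the children have slopes $s(I)-\theta\alpha$ and $s(I)+\theta\beta$. This gives the jumps. The last assertion follows from (2) and (4). ■

Fix a run of the maximum error rule, and call the intervals present at its end *final*. A split is *terminal* if both children are final, and its new point is then also called terminal.

We give every point a *weight* $m$. A terminal point has weight 0. For any other point $x$, the weight $m(x)$ is its final jump plus the amounts by which terminal splits have reduced $d(x)$. The jump at a terminal point never changes, and it equals the amount taken from its two neighbours. Hence

$$\sum_x m(x)=\Delta.\tag{5}$$

For a final interval $J$, let $m(J)$ be the sum of the weights of its endpoints. Then $\sum_J m(J)\le2\Delta$.

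If $J$ is a child of $I$, its *old* endpoint is the one shared with $I$. The other endpoint is *new*.

**Lemma 2**

*Let a final interval $J$, with old endpoint $x$ and new endpoint $z$, arise from a split of $I$ with error $e$ and parameter $\theta$. Let $U$ be the union of $I$ and its neighbours just before the split. Suppose that for some $\lambda\ge1$ and $\eta>0$:*

- *these neighbours have errors at most $\lambda e$;*
- *this split, and every later split inside $U$, is made at error at least $\eta$.*

*If the split of $I$ is terminal, then $|J|m(x)\ge\eta/\lambda$. Otherwise*

$$|J|m(x)\ge(1-\theta)\eta/\lambda,\qquad |J|m(z)\ge\theta\eta/\lambda .$$

*In both cases $|J|m(J)\ge\eta/\lambda$.*

The proof is given in the Appendix, as are the proofs of the next theorem and of Theorems 3, 4 and 5.

**Theorem 1**

*Let $N$ be the number of splits in an $\epsilon$-run of the maximum error rule, started from any initial partition.*

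*(a) If the run is greedy, then*

$$N\le\max\left\{\sqrt{\frac{2L\Delta}{\epsilon}}-1,\ 0\right\}.$$

*(b) For any order of splitting, $N\le\max\{2T-1,0\}$.*

**Corollary 1**

*After $N$ greedy steps of the maximum error rule, the Maximum error and the Hausdorff distance are at most $2L\Delta/(N+2)^2$ on every interval.*

**Proof.** Let $\epsilon>0$ be smaller than the largest error after $N$ steps. By Remark 1, the first $N+1$ steps form a greedy $\epsilon$-run. Theorem 1(a) gives $\epsilon\le2L\Delta/(N+2)^2$. ■

Call a partition rule *symmetric* if it depends only on the data known so far and takes the midpoint whenever $d(x)=d(y)$. The maximum error rule and interval bisection are symmetric. The next theorem, proved in Example 1, shows that $\sqrt2$ is sharp and that no symmetric rule does better.

**Theorem 2**

*Fix a symmetric rule, an integer $r\ge20$ and a number $C<\sqrt2\,(1-10/r)$. There are arbitrarily small $\epsilon$ for which some decreasing convex function and some tie-breaking force STA to make more than $CT$ steps. Here STA uses $\delta^M$ and starts from $r$ equal intervals.*

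The chord rule is also quadratically convergent, although STA ignores the supporting lines that this rule provides.

**Theorem 3**

*Every $\epsilon$-run of the chord rule, started from $r$ intervals, has at most $3T+r-1$ splits.*

Example 2 shows that the factor 3 cannot be replaced by a number below 2. We now return to the setting of Theorem 2 and Corollary 2 in [1].

**Corollary 2**

*Let $g$ be decreasing, with $\Delta=-g^+(a)<\infty$. Start the algorithm of [1] from points $a<c<b$ for which the leftmost interval already has the required accuracy. If a step is made at all, the number of steps is at most*

- *$\sqrt2\,T-1$ for the maximum error rule with $\delta^M$;*
- *$2T-1$ for the maximum error rule with $\delta^H$;*
- *$3T$ for the chord rule with $\delta^M$ or $\delta^H$.*

*The last two bounds also hold for $\delta^U$, with $T$ replaced by $\sqrt{L^2\Delta/(2\epsilon)}$.*

**Proof.** The leftmost interval is never selected. On $[c,b]$ the algorithm is that of Section 3.5, with $r=1$ and slope bounds $s([a,c])\ge g^+(a)$ and $0$. Apply Theorems 1 and 3. ■

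For $\delta^M$ and $\delta^H$, the assumption on $c$ holds when $c-a\le\epsilon/\Delta$. Condition (39) of [1] is meant to ensure the same property, but it need not do so when $g$ falls steeply on $[a,c]$.

If $\epsilon$ is known in advance, a suitable initial partition improves the factor $\sqrt2$.

**Theorem 4**

*Let $\Delta>0$. Start STA with the maximum error rule and $\delta^M$ from $r=\lceil T/2\rceil$ equal intervals. The total number of evaluations in $(a,b)$, including the initial ones, is at most $(4T+1)/3$.*

**Remark 2**

No method that certifies Maximum error $\epsilon$ from values and slope bounds alone can have a leading factor below $1/\sqrt2$.

Indeed, every point between $l$ and $u$ lies on a convex function consistent with the data, so the method must reach $e(I)\le\epsilon$ on all intervals. Take $g(t)=t^2/2$ with exact end slopes. Let the interval lengths be $h_1,\dots,h_n$, and put $h_0=h_{n+1}=0$. By (1),

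$$h_i^2\le2\epsilon\left(\frac{h_i}{h_{i-1}+h_i}+\frac{h_i}{h_i+h_{i+1}}\right).$$

Summation gives $L^2/n\le\sum h_i^2\le2\epsilon(n+1)$. Since $\Delta=L$, this says that $n(n+1)\ge T^2/2$.

Finally, we remove the assumption that $g^+(a)$ is finite. Let $g$ be continuous, convex and nonincreasing, and put $c=a+\epsilon<b$. The arc over $[a,c]$ lies in the triangle with vertices $(a,g(a))$, $(a,g(c))$ and $(c,g(c))$. The two legs of this triangle are within Hausdorff distance $\epsilon$ of the chord, so we use them as the lower bound there.

On $[c,b]$ we run STA with the maximum error rule and $\delta^H$. It starts from the two endpoints, with slope bounds $s([a,c])$ and $0$.

**Theorem 5**

*Let $g$ be a fixed continuous, convex, nonincreasing function whose graph has length $\ell$. The value $g^+(a)=-\infty$ is allowed. The number $N(\epsilon)$ of steps of the procedure just described satisfies*

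$$\limsup_{\epsilon\to0}\sqrt\epsilon\,N(\epsilon)\le\sqrt2\int_a^b\frac{\sqrt{g''(t)}}{(1+g'(t)^2)^{1/4}}\,dt\le\sqrt{\pi\ell},$$

*where the derivatives are taken almost everywhere.*

For a smooth curve, this is the integral of the square root of the curvature with respect to arc length. The same quantity governs best polygonal approximation (McClure and Vitale [10]).

## 5. Examples

**Example 1** (proof of Theorem 2)

Let $g_0(t)=t^2/2-rt$ on $[0,r]$, with $\sigma_a=-r$ and $\sigma_b=0$, so that $L=\Delta=r$. Start from the integers and split greedily. For $g_0$, the jump at an interior point is the mean of the two adjacent interval lengths. We may assume that the largest error tends to 0, since otherwise STA fails to stop for small $\epsilon$.

We claim that for each $h=1,\frac12,\frac14,\dots$ the run can reach a partition containing consecutive intervals $I_1,\dots,I_q$ of length $h$, with

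$$qh\ge r-10(1-h).\tag{6}$$

This holds initially with $h=1$. Suppose that it holds for $h$.

The intervals $I_2,\dots,I_{q-1}$ have error $h^2/2$. Continue until the largest error is at most $h^2/2$. By Remark 1, none of these intervals is split meanwhile. Hence $I_3,\dots,I_{q-2}$ still have both jumps equal to $h$, and their error is now maximal.

Let $j$ be the largest odd integer not exceeding $q-2$. Break ties by splitting $I_3,I_5,\dots,I_j$. No two of these intervals are adjacent, so each is bisected.

Now $I_4,I_6,\dots,I_{j-1}$ have both jumps equal to $3h/4$ and error $3h^2/8$. By (2), the halves just created have error at most $h^2/4$. Continue until the largest error is at most $3h^2/8$. This splits none of the intervals just mentioned. Then bisect $I_4,I_6,\dots,I_{j-1}$.

We have obtained consecutive intervals of length $h/2$ with total length at least $(q-5)h$. This proves (6) for $h/2$.

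Stop the construction at some $h<1$. Let $g$ be the piecewise linear interpolant of $g_0$ at the points used so far, and put $\epsilon=(1-h)h^2/2$. On $g$, STA can repeat all the steps made so far, since each was made at error at least $h^2/2$. Afterwards all new values lie on chords, so no existing jump changes. Each of $I_2,\dots,I_{q-1}$ must therefore be split. Thus

$$N\ge2q-2-r\ge\frac{2(r-10)}{h}-r-2,\qquad T=\frac{\sqrt2\,r}{h\sqrt{1-h}}.$$

Letting $h\to0$ proves Theorem 2. ■

Up to translation, this $g$ is the frontier of a linear bicriteria flow problem. Send one unit of flow through a series of pairs of parallel arcs. For an edge of the graph of $g$ with width $\xi$ and drop $\zeta$, use a pair with cost vectors $(\xi,0)$ and $(0,\zeta)$.

**Example 2** (the chord rule)

Let $h=2^{-k}$, and let $p$ interpolate $t^2/2-t$ linearly at the multiples of $h$ in $[0,1]$. Take $\sigma_a=-1$, $\sigma_b=0$ and $r=1$. On each grid cell $[x,x+h]$ put

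$$g(x+t)=p(x+t)-\min\{\beta t,\ \gamma(1+t),\ \beta(h-t)\},$$

where $0<\beta<h/2$ and $\gamma>0$ is small. The function $g$ is convex and has two corners $z_1<z_2$ inside each cell.

The chord rule bisects every dyadic interval consisting of at least two cells. It splits a cell at $z_2$, and then splits $[x,z_2]$ at $z_1$. Only after this can it evaluate a point of $(z_1,z_2)$.

Until it does so, deleting the term $\gamma(1+t)$ in this cell gives another convex function with the same known values. Hence the error at the centre of the cell is at least $\beta h/2-2\gamma$.

For $\epsilon<\beta h/2-2\gamma$, STA with $\delta^M$ therefore produces at least four intervals in each cell, and $N\ge4/h-1$. Here $\epsilon$ can be arbitrarily close to $h^2/4$, so $T$ can be arbitrarily close to $2/h$. No factor below 2 is therefore possible in Theorem 3.

**Table 1. Guaranteed numbers of scalar problems. Only the last row includes the initial interior points.**

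| Bound | $T^2=10^2$ | $T^2=10^4$ | $T^2=10^6$ |
|---|---|---|---|
| STA, Theorem 2 of [1] | 96 | 9996 | 999996 |
| TA, Theorem 1 of [1] | 19 | 199 | 1999 |
| STA, Theorem 3 with $r=1$ | 30 | 300 | 3000 |
| STA, Theorem 1(b) | 19 | 199 | 1999 |
| STA, Theorem 1(a) | 13 | 140 | 1413 |
| STA, Theorem 4 | 13 | 133 | 1333 |

## 6. Conclusions

The linear bound for the Simple Triangle Algorithm has been replaced by a quadratic one for both partition rules and all three error measures. For the maximum error rule with the Maximum error measure, the factor $\sqrt2$ is sharp and is optimal among symmetric rules. It is smaller than the factor 2 in the bound for the Trapezium Algorithm, although only function values are used. It is larger than Rote's factor 1, which requires tangents.

Some constants remain open. Sharpness of $\sqrt2$ is proved as the number of initial points grows, and not for the three-point start. The best factor for the chord rule lies between 2 and 3. The best factor over all methods using only values lies between $1/\sqrt2$ and $4/3$.

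## REFERENCES

[1] M. Kostrzewska and L. Socha, "Some Remarks on Application of Sandwich Methods in the Minimum Cost Flow Problem," *American Journal of Operations Research*, Vol. 2, 2012.

[2] B. Fruhwirth, R. E. Burkard and G. Rote, "Approximation of Convex Curves with Application to the Bicriterial Minimum Cost Flow Problem," *European Journal of Operational Research*, Vol. 42, 1989, pp. 326-338.

[3] R. E. Burkard, H. W. Hamacher and G. Rote, "Sandwich Approximation of Univariate Convex Functions with an Application to Separable Convex Programming," *Naval Research Logistics*, Vol. 38, 1991, pp. 911-924.

[4] G. Rote, "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions," *Computing*, Vol. 48, 1992, pp. 337-361.

[5] X. Q. Yang and C. J. Goh, "A Method for Convex Curve Approximation," *European Journal of Operational Research*, Vol. 97, 1997, pp. 205-212.

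[6] C. Daskalakis, I. Diakonikolas and M. Yannakakis, "How Good Is the Chord Algorithm?" arXiv:1309.7084, 2013.

[7] G. Sonnevend, "Optimal Passive and Sequential Algorithms for the Approximation of Convex Functions in $L_p([0,1]^s)$, $p=1,\infty$," *Constructive Function Theory '81*, Sofia, 1983.

[8] M. Simchowitz, K. Jamieson, J. W. Suchow and T. L. Griffiths, "Adaptive Sampling for Convex Regression," arXiv:1808.04523, 2018.

[9] A. Y. D. Siem, D. den Hertog and A. L. Hoffmann, "A Method for Approximating Univariate Convex Functions Using Only Function Value Evaluations," *CentER Discussion Paper* 2007-67, Tilburg University, 2007.

[10] D. E. McClure and R. A. Vitale, "Polygonal Approximation of Plane Convex Bodies," *Journal of Mathematical Analysis and Applications*, Vol. 51, 1975, pp. 326-358.

## Appendix

### Proof of Lemma 2

Put $\kappa=\eta/(\lambda e)\le1$. Let $y$ be a nonterminal endpoint of $J$. Let $d'(y)$ be its jump just after the split of $I$, and let $R(y)$ be the amount taken from its jump by terminal splits up to and including that moment. We claim that

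$$m(y)\ge R(y)+\kappa\,d'(y).\tag{7}$$

If $y\in\{a,b\}$, the jump never changes again and (7) is clear. Otherwise let $K_1\subset U$ be the interval on the other side of $y$ just after the split. Its error is at most $\lambda e$, by the hypothesis and Remark 1.

Since $J$ is final, $d(y)$ can change only through splits of nested intervals $K_1\supset K_2\supset\cdots$ with endpoint $y$. Only the last of these splits can be terminal. Let $\theta_1,\dots,\theta_p$ be the parameters of the nonterminal ones, and put $P=\prod_{j=1}^p(1-\theta_j)$. Whatever a terminal split takes from $d(y)$ is counted in $m(y)$, so Lemma 1 gives

$$m(y)=R(y)+P\,d'(y).$$

If $p=0$, then $P=1\ge\kappa$. If $p\ge1$, some child of $K_p$ is split later, at error at least $\eta$. By Lemma 1 and Remark 1, its error is at most $P\lambda e$. Hence $P\ge\kappa$ again, and (7) follows.

Let $\alpha$ be the jump at $x$ just before the split of $I$. By (4), $|J|\alpha=e$. If the split is terminal, then $R(x)\ge\theta\alpha$, and (7) gives

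$$m(x)\ge\theta\alpha+\kappa(1-\theta)\alpha\ge\kappa\alpha.$$

Otherwise (7) applies to both endpoints. It gives $m(x)\ge\kappa(1-\theta)\alpha$ and $m(z)\ge\kappa\theta\alpha$. Since $|J|\kappa\alpha=\eta/\lambda$, the lemma follows. ■

### Proof of Theorem 1

Assume $N\ge1$, and let $n'$ be the number of final intervals that are not initial. Then $n'\ge N+1$.

(a) In a greedy $\epsilon$-run, Lemma 2 applies to each of these intervals with $\lambda=1$ and $\eta=\epsilon$. By the Cauchy-Schwarz inequality and (5),

$$n'\sqrt\epsilon\le\sum_J\sqrt{|J|\,m(J)}\le\sqrt{2L\Delta}.$$

(b) At least $n'/2$ points are old endpoints of these intervals. For such a point $x$, consider the last split of an interval with endpoint $x$, and let $e$ and $\theta$ be its error and parameter. Its child $J_x$ containing $x$ is final, and $d(x)$ does not change afterwards.

If the split is terminal, then (4) gives $|J_x|m(x)\ge e>\epsilon$. Otherwise the sibling of $J_x$ is split later. By (4) and Lemma 1, $|J_x|m(x)\ge(1-\theta)e>\epsilon$.

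The intervals $J_x$ are distinct, because $x$ is the old endpoint of $J_x$. Therefore

$$\frac{n'}2\sqrt\epsilon\le\sum_x\sqrt{|J_x|\,m(x)}\le\sqrt{L\Delta}.\qquad■$$

### Proof of Theorem 3

Assign a slope $\sigma(x)$ to every point of the run. Use $\sigma_a$ and $\sigma_b$ at the ends, and any subgradient at the other initial points. If $z$ splits $I$, put $\sigma(z)=s(I)$, which is a subgradient at $z$ by the chord rule.

For an interval $I=[x,y]$ of the run, put

$$\|I\|=\sqrt{|I|\,(\sigma(y)-\sigma(x))/\epsilon}.$$

Let $k(I)$ be the number of final intervals in $I$. Let $E(I)$ be the largest vertical distance between $g$ and its chord over $I$. By convexity, $E$ does not increase on passing to a subinterval.

Write $I_1,I_2$ for the left and right children of $I$, and $I_{11},I_{12},\dots$ for further descendants. The Cauchy-Schwarz inequality gives $\|I_1\|+\|I_2\|\le\|I\|$. By (2) and Remark 1, if an interval $K$ with sibling $K'$ is split, then

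$$|K|\,|s(K')-s(K)|>\epsilon.\tag{8}$$

We prove by induction on $k(I)$ that

$$k(I)\ge3\quad\Longrightarrow\quad k(I)\le3\|I\|.\tag{9}$$

*Case 1: $E(I)>\epsilon$.* The chord rule gives

$$E(I)=|I_1|\,(s(I)-s(I_1))=|I_2|\,(s(I_2)-s(I)).$$

Hence $\|I_1\|>1$ and $\|I_2\|>1$. Each child satisfies $k(I_j)\le3\|I_j\|$, either by induction or because $k(I_j)\le2$. Adding these inequalities proves (9).

*Case 2: $E(I)\le\epsilon$.* Let $K$ be a left child whose parent lies in $I_1$. Its sibling $K'$ also lies in $I_1$, so $s(K')\le s(I)$. Consequently,

$$|K|\,(s(K')-s(K))\le|K|\,(s(I)-s(K))\le E(I)\le\epsilon.$$

The middle expression is the increment over $K$ of the difference between the chord of $I$ and $g$, which explains the second inequality. By (8), $K$ is not split.

Thus $I_{11}$ and $I_{121}$ are not split. By symmetry, neither are $I_{22}$ and $I_{212}$. The same argument applied to $I_1$ and $I_2$ excludes $I_{122}$ and $I_{211}$. Only $I,I_1,I_2,I_{12},I_{21}$ can therefore be split, and $k(I)\le6$.

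Suppose that $I_{12}$ or $I_{21}$ is split. At that moment both of its neighbours lie in $I$, so its two jumps sum to at most $\sigma(y)-\sigma(x)$. The second inequality in (2) gives $\|I\|>2$, and (9) holds.

Otherwise $k(I)=2+j$, where $j\in\{1,2\}$ is the number of children that are split. Summing (8) over these children gives $\|I\|^2>j$. Since $2+j\le3\sqrt j$, (9) holds again.

The number of splits is $N=\sum(k(I)-1)$, taken over the initial intervals, and $\sum\|I\|\le T$. If some initial interval has $k(I)\ge3$, then (9) gives $N\le3T+r-1$. Otherwise $N\le r$, and the same bound holds because any split requires $T>2$, by (2). ■

### Proof of Theorem 4

For an initial interval $I$, let $k$ be the number of final intervals $J\subset I$, and put

$$A(I)=\frac{|I|}{\epsilon}\sum_{J\subset I}m(J).$$

By (5), $\sum_I A(I)\le2T^2/r$. We show that

$$k\le\frac43+\frac{A(I)}6.\tag{10}$$

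This is clear for $k=1$. For $k\ge2$, Lemma 2 with $\lambda=1$ and $\eta=\epsilon$, together with the Cauchy-Schwarz inequality, gives $A(I)\ge k^2$. This implies (10) unless $k=3$, because $k^2-6k+8=(k-2)(k-4)$. It remains to prove that $A(I)\ge10$ when $k=3$.

Let $I=[x,y]$ be split at $z$, with parameter $\theta$ and error $\xi\epsilon$. By symmetry, assume that $[x,z]$ is final and that the split of $[z,y]$ is terminal. Write $z-x=p|I|$, $y-z=q|I|$ and $\mu=|I|m/\epsilon$. Then $p+q=1$ and

$$A(I)=\mu(x)+2\mu(z)+\mu(y).$$

Only a terminal split reduces $d(z)$, so $m(z)$ is the jump at $z$ at its creation. By (4) and Lemma 1, $\mu(z)=\theta\xi/(pq)$. The interval $[z,y]$ had error greater than $\epsilon$ at its creation, so (1) gives

$$q\ge\frac1{\mu(z)}+\frac{q}{(1-\theta)\xi}.$$

Hence $\gamma=q\mu(z)-1$ is positive, and

$$\frac1{(1-\theta)\xi}\le\frac{\gamma}{q\mu(z)}=\frac{\gamma p}{\theta\xi}.$$

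In particular, $\theta\le\gamma p$. Lemma 2 for $[x,z]$ now gives

$$\mu(x)\ge\frac{1-\theta}p\ge\frac1p-\gamma.$$

Lemma 2 for the two children of $[z,y]$ gives $q\ge1/\mu(z)+1/\mu(y)$, that is, $\mu(y)\ge(1+\gamma)/(q\gamma)$. Therefore

$$A(I)\ge\frac1p-\gamma+\frac{3+2\gamma+1/\gamma}{q}\ge\frac1p+\frac{3+\gamma+1/\gamma}{q}\ge\frac1p+\frac5q\ge(1+\sqrt5)^2>10 .$$

This proves (10). Summing it and using $T/2\le r<T/2+1$, we find that the number $n$ of final intervals satisfies

$$n\le\frac{4r}3+\frac{T^2}{3r}\le\frac{4T+4}3 .$$

There are $n-1$ interior evaluations. ■

### Proof of Theorem 5

The procedure stops by Theorem 1(b). The difference of its slope bounds satisfies $\Delta_\epsilon\le(g(a)-g(b))/\epsilon$. Fix $0<\tau<1$ and put $\lambda=1+\tau$. The constants in the $O$-terms below may depend on $g$ and $\tau$.

*Depth of the subdivision.* For $I=[x,y]$, put $\Pi(I)=|I|^2d(x)d(y)$. By (1), $e(I)^2\le\Pi(I)/4$. The quantity $\Pi(I)$ does not increase in time. By (4) and Lemma 1, a child $J$ is created with

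$$\Pi(J)=\frac{|J|}{|I|}\,\theta(1-\theta)\,\Pi(I)\le\frac14\Pi(I).$$

An interval of generation $j$ therefore has error at most $2^{-j}L\Delta_\epsilon$. Hence the number of generations is $D=O(\log(1/\epsilon))$.

*Choice of cells.* Let $\nu$ be the Stieltjes measure of $\operatorname{arsinh}g^+$ on $(a,b)$. Its absolutely continuous part has density $\rho=w(g')g''$. For an open interval $Z$, put $S(Z)=[g^+(\inf Z),g^-(\sup Z)]$. Then $\nu(Z)=\int_{S(Z)}w(s)\,ds$.

Since $|(\ln w)'|\le w$, the condition $\nu(Z)\le\ln\lambda$ implies

$$w_Z/\lambda\le w\le w_Z\quad\text{on }S(Z),\qquad\text{where } w_Z=\max_{S(Z)}w.\tag{11}$$

Choose $c_0\in(a,b)$ such that the graph over $[a,c_0]$ has length at most $\tau^2$. The measure $\nu$ is finite on $(c_0,b)$. As a uniform partition of this interval is refined, the step functions with values $\nu(Z)/|Z|$ converge almost everywhere to $\rho$. Their square roots are bounded in $L^2$, so they converge to $\sqrt\rho$ in $L^1$. Thus some finite partition of $(c_0,b)$ satisfies

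$$\sum_Z\sqrt{|Z|\nu(Z)}\le\int_a^b\sqrt\rho+\tau.$$

Further cutting, with the cut points omitted, does not increase this sum. Cutting at quantiles of $\nu$, we obtain finitely many open *cells* with $\nu(Z)\le\ln\lambda$.

For $c=a+\epsilon<c_0$, cut $(c,c_0)$ into such cells as well. This needs $O(\log(1/\epsilon))$ cells, because $\nu((c,c_0))\le\operatorname{arsinh}\Delta_\epsilon$. Over each of them the graph has length at least $|Z|/w_Z$. By (11), its tangent turns there by $\int_{S(Z)}w^2\ge w_Z\nu(Z)/\lambda$. The total turning is at most $\pi/2$. By the Cauchy-Schwarz inequality, these cells contribute at most $\sqrt{\lambda\tau^2\pi/2}\le2\tau$ to the sum. Altogether we have $O(\log(1/\epsilon))$ cells, and

$$\sum_Z\sqrt{|Z|\nu(Z)}\le\int_a^b\sqrt\rho+3\tau.\tag{12}$$

*Counting the intervals.* Call a split *exceptional* if the split interval, or one of its current neighbours, contains an endpoint of a cell. During the run, a given point lies in $O(D)$ intervals, and each of these has $O(D)$ successive neighbours. So there are $O(\log^3(1/\epsilon))$ exceptional splits. For every other split, the interval and both of its neighbours lie in one cell.

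Call a final interval *regular* if it arises from a nonexceptional split and is not among the first two or the last two final intervals contained in its cell. All but $O(\log^3(1/\epsilon))$ final intervals are regular.

Let $J\subset Z$ be regular, with parent $I$. The interval $I$ had the largest Hausdorff distance when it was split. By (3) and (11), its neighbours then had errors at most $\lambda e(I)$. Every split inside $Z$ is made at error greater than $\epsilon/w_Z$. Lemma 2 gives

$$|J|\,m(J)\ge\frac{\epsilon}{\lambda w_Z}.$$

The weight of a point consists of its own final jump and its shares of the jumps at adjacent terminal points. For endpoints of regular intervals in $Z$, all these jumps occur between two final intervals contained in $Z$. The weights of these endpoints therefore sum to at most $|S(Z)|$, and $|S(Z)|\le\lambda\nu(Z)/w_Z$ by (11).

Each point is an endpoint of at most two final intervals. By the Cauchy-Schwarz inequality, the number of regular intervals in $Z$ is thus at most $\lambda\sqrt{2|Z|\nu(Z)/\epsilon}$. Together with (12), this gives

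$$\limsup_{\epsilon\to0}\sqrt\epsilon\,N(\epsilon)\le(1+\tau)\sqrt2\left(\int_a^b\sqrt\rho+3\tau\right).$$

Letting $\tau\to0$ proves the first inequality of the theorem. The second follows from

$$\left(\int_a^b\sqrt\rho\right)^2\le\int_a^b\frac{dt}{w(g')}\int_a^b w(g')^2g''\,dt\le\frac{\pi\ell}2.\qquad■$$
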